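# Two-stage robust optimization with objective uncertainty in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when two-stage robust mixed-integer problems with objective uncertainty can be solved in polynomial time in fixed dimension. We consider bounded polyhedral constraints, general integer variables, and costs that are affine in the decisions and concave polynomials in the uncertain parameters. With $n_1$ first-stage variables, $n_2$ second-stage variables and $n_3$ uncertain parameters, the decision problem is polynomial if $n_1=0$, $n_2\le1$ or $n_3\le1$, and NP-complete for every other fixed triple. Hardness already holds with one continuous first-stage variable, two integer second-stage variables, four linking constraints and a bilinear objective. The algorithm for $n_3=1$ rests on an extension of Lenstra's theorem to systems in which two inequalities depend polynomially on a common real parameter; three such inequalities give an NP-hard problem. Finally, if convex piecewise quadratic costs are allowed, one integer variable per stage and one uncertain parameter suffice for NP-hardness.

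**Keywords:** two-stage robust optimization, objective uncertainty, fixed dimension, flatness theorem, NP-completeness

## 1 Introduction

Robust optimization evaluates a decision against the worst element of a set of possible data. In the two-stage model of Ben-Tal et al (2004), some decisions may be postponed until the data are observed. When only the costs are uncertain, the model reads

$$\min_{x\in\mathcal X}h(x),\qquad h(x)=\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)}f(\xi,x,y),\tag{2SRO}$$

with $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $\xi\in\mathbb R^{n_3}$.

For linear data and binary linking variables, Arslan and Detienne (2021) gave an exact mixed-integer linear reformulation and proved NP-completeness. Detienne et al (2021) extended this approach to convex constraints, to costs that are concave in $\xi$, and to continuous linking variables, and noted that general integer variables can be treated as well. In that setting the reformulation is only a relaxation, and their algorithm branches on the first-stage variables to reduce the gap. They study its convergence but do not bound its running time. Deterministic mixed-integer linear and convex semialgebraic problems are polynomial in fixed dimension (Lenstra 1983; Khachiyan and Porkolab 2000). One may therefore ask whether this enumeration can be replaced by a method with the same guarantee.

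Existing results do not answer the question. The classifications of robust problems in Goerigk et al (2022) and Poss et al (2026) let the number of variables grow. The fixed-dimension hardness theorem of Nguyen and Pak (2020) uses an integer-valued adversary acting on the constraints, whereas ours is continuous and acts on the costs. Parametric integer programming (Kannan 1990; Eisenbrand and Shmonin 2008) allows parameters in the right-hand side only.

The closest algorithms are those of Ari and Hildebrand (2026a,b) and Wei (2026), which solve indefinite quadratic integer programs in fixed dimension; Ari and Hildebrand (2026b) also treat mixed-integer quadratic and bounded integer cubic programs. When $n_3=1$ and $f$ is affine in $\xi$, eliminating $\xi$ leaves one quadratic inequality, so that special case can be derived from their work. When $f$ is quadratic in $\xi$, as in the capital budgeting model of Detienne et al (2021), elimination involves a resultant of degree four. Quartic integer minimization is NP-hard already in the plane (De Loera et al 2006).

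This paper answers the question for polyhedral constraints and costs that are affine in the decisions and concave polynomials in $\xi$. We prove NP-hardness at $(n_1,n_2,n_3)=(1,2,2)$. Thus, unless P = NP, no refinement of the relaxation or the branching rule gives a polynomial algorithm, even when there is a single continuous variable to branch on. None of these three numbers can be decreased. The main step in showing this is a polynomial algorithm for one uncertain parameter, valid for any degree in $\xi$. For the wider class of Detienne et al (2021), with costs convex in the decisions, we prove hardness at $(1,1,1)$.

Section 2 defines the problem, states the classification and treats two easy cases. Section 3 proves the lower bounds, and Section 4 gives the algorithm for one uncertain parameter. Appendix A states the classical tools, called Facts 1–5.

**Notations** A *mixed lattice* is a set $\Lambda=\mathbb Z^k\times\mathbb R^{n-k}$, up to the order of the coordinates. A *split direction* is a nonzero vector of $\mathbb Z^k\times\{0\}$. The *width* of a nonempty compact set $A$ along $u$ is $\max\{u^T(p-p'):p,p'\in A\}$. Rational numbers are encoded in binary and degrees of polynomials in unary. A set is *definable* if it is given by a prenex first-order formula over the reals, with rational polynomial inequalities as atoms, whose number of variables is bounded in terms of the fixed dimensions.

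## 2 Problem description

### 2.1 General setting

Except in Section 3.2, we make the following assumptions.

**Assumption 1 (Polyhedral data)** *The set $\Xi$ is a nonempty rational polytope. The feasible pairs $(x,y)$ are the points of $P\cap\Lambda$, where $P$ is a rational polytope and $\Lambda$ is a mixed lattice. Both polytopes are given by inequalities.*

**Assumption 2 (Objective)** *We have $f(\xi,x,y)=\sum_i w_i(\xi)\varphi_i(x,y)$, with rational polynomials $w_i$ and rational affine functions $\varphi_i$. For every $(x,y)\in P$, the function $f(\cdot,x,y)$ is concave on $\Xi$.*

We set $h(x)=+\infty$ if $\mathcal Y(x)$ is empty. Our algorithms do not need complete recourse, and our hard instances have it.

The *decision problem* asks whether $h(x)\le\gamma$ for some $x\in\mathcal X$, where $\gamma$ is a given rational. In the algorithms we subtract $\gamma$ from $f$ and take $\gamma=0$. As in Arslan and Detienne (2021) and Detienne et al (2021), the minimax theorem gives

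$$h(x)=\min_{y\in\operatorname{conv}\mathcal Y(x)}\ \max_{\xi\in\Xi}f(\xi,x,y).\tag{1}$$

At a node with first-stage bounds $[l,u]$, the hull relaxation of Detienne et al (2021) replaces $\operatorname{conv}\mathcal Y(x)$ by a slice of the convex hull of all recourse-feasible pairs with $l\le x\le u$. This can require exponentially many nodes in fixed dimension.

**Example 1 (Exponential tree)** For a positive integer $N$, let $\mathcal X=[0,N]$, $\Xi=[0,1]$, and

$$\varphi_1=y_1-x,\qquad \varphi_2=y_2-x+\tfrac12,\qquad f=(1-\xi)\varphi_1+\xi\varphi_2 .$$

Let $\mathcal Y(x)=\{y\in\mathbb Z^2:\varphi_1,\varphi_2\in[0,1]\}$. The smallest feasible values of $\varphi_1$ and $\varphi_2$ are nonnegative and differ by $1/2$, so $h\ge1/2$. An interval of length at least one contains an integer and a half-integer, at which $(\varphi_1,\varphi_2)=(0,1/2)$ and $(1/2,0)$ are feasible. Averaging these points shows that the hull bound on the interval is at most $1/4$. Hence any tree that certifies optimality with tolerance below $1/4$ has more than $N$ leaves, although the input has size $O(\log N)$.

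Our main result determines when some other method avoids this behaviour.

**Theorem 1 (Dichotomy)** *Fix $n_1,n_2,n_3$. Under Assumptions 1 and 2, the decision problem is solvable in polynomial time if $n_1=0$, $n_2\le1$ or $n_3\le1$. It is NP-complete otherwise.*

Membership in NP follows from (1) and Carathéodory's theorem. One guesses the integer coordinates of $x$ and of $n_2+1$ points of $\mathcal Y(x)$. Fact 1 then decides whether suitable continuous coordinates and convex weights exist. The other statements follow from Proposition 1, Theorem 2 and Theorem 4.

### 2.2 Special cases: no first stage, or one recourse variable

**Proposition 1** *In fixed dimension, the decision problem is polynomial if $n_1=0$ or $n_2\le1$.*

*Proof* If $n_1=0$, Fact 4 provides a linear description of $\operatorname{conv}\mathcal Y$, and Fact 1 decides whether (1) is at most zero.

If $n_2=1$, then $\operatorname{conv}\mathcal Y(x)$ is an interval. We thus look for $(x,y^1),(x,y^2)\in P\cap\Lambda$ and a real $y\in[y^1,y^2]$ such that $f(\xi,x,y)\le0$ for all $\xi\in\Xi$. Apart from integrality, these conditions define a convex definable set, so Fact 2 applies. For $n_2=0$, omit $y^1,y^2,y$. □

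## 3 Lower bounds

Both reductions start from the following problem, which is NP-complete by Manders and Adleman (1978).

> (QC) Given integers $0<a<b$ and $c\ge1$, is there an integer $v$ with $1\le v\le c$ and $v^2\equiv a\pmod b$?

A solution satisfies $v^2=a+bk$ for an integer $k$ with $0\le k\le c^2$.

### 3.1 Two uncertain parameters

We encode $v$ and $k$ in one variable, as $x=Nv-k$. For the intended values of $x$ there are two recourse decisions, and (1) chooses a convex combination of them. The first uncertain parameter forces the weight in this combination to be nearly proportional to $v$. The second multiplies that weight by $v$ and compares the result with $a+bk$.

Given an integer $R\ge2$, let

$$M=4Rc(c^2+1),\qquad B=Mc+1,\qquad D=2B+1,\qquad N=8bMD .$$

Define the following affine functions of $(x,y_1,y_2)$:

$$\sigma=Ny_1-x,\qquad z=y_2-x,\qquad T=bM+y_1-1,$$

$$\varphi_1=\sigma-\frac MNx-\frac12,\qquad \varphi_2=\frac NMz-b\sigma-a .$$

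The instance has $\mathcal X=[N-c^2,Nc]$, $\Xi=[-1,1]^2$, $f=\xi_1\varphi_1+\xi_2\varphi_2$, and

$$\mathcal Y(x)=\left\{y\in\mathbb Z^2:\ 0\le z\le T,\quad T-\frac12+\frac{\sigma-N}{D}\le z\le\frac12+\frac{\sigma}{D}\right\}.\tag{2}$$

These four constraints imply $-D/2\le\sigma\le N+D/2$. The continuous relaxation is therefore bounded, and Assumptions 1 and 2 hold. By (1),

$$h(x)=\min\{|\varphi_1|+|\varphi_2|:y\in\operatorname{conv}\mathcal Y(x)\}.\tag{3}$$

For a real $x\in\mathcal X$, let $v$ be the smallest integer such that $k:=Nv-x\ge-D/2$, and put

$$e=\lceil x\rceil-x,\qquad \rho=\frac12+\frac kD .$$

Then $1\le v\le c$ and $0\le\rho<N/D$. Every $y\in\mathcal Y(x)$ has $y_1\in\{v,v+1\}$. Both $k$ and $z$ belong to $e+\mathbb Z$, so in particular $z\ge e$.

**Lemma 1 (Recourse set)** *For every $x\in\mathcal X$, the set $\mathcal Y(x)$ is nonempty. If $\rho\le1$, it consists of the integer points of the following two types:*

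1. *$y_1=v$ and $0\le z\le\rho$. Such a point exists if and only if $e\le\rho$.*
2. *$y_1=v+1$ and $bM+v-1+\rho\le z\le bM+v$. Such a point exists if and only if $e=0$ or $e\ge\rho$.*

*Proof* Let $T_0=bM+v-1$, so that $1\le T_0\le N/D-1$. For $y_1=v$, constraints (2) read

$$\max\{0,\ T_0-1+\rho-N/D\}\le z\le\min\{T_0,\ \rho\}.$$

For $y_1=v+1$, they read

$$T_0+\rho\le z\le\min\{T_0+1,\ \rho+N/D\}.$$

If $\rho\le1$, these are the stated intervals. The existence conditions follow from $z\in e+\mathbb Z$, and at least one of them holds. If $\rho>1$, each upper bound in the first display exceeds each lower bound by at least one, so a point with $y_1=v$ exists. □

Suppose that $x$ is an integer and $0\le k\le B$. Then $0<\rho<1$, and $\mathcal Y(x)$ has exactly two points, with $(y_1,z)=(v,0)$ and $(v+1,bM+v)$. Give the second point weight $\alpha$, and write $r=Mv-N\alpha$. At this combination, $\sigma=k+N\alpha$ and $z=\alpha(bM+v)$. Substitution gives

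$$\varphi_1=k+\frac{Mk}{N}-\frac12-r,\qquad \varphi_2=v^2-bk-a-\frac{vr}{M}.\tag{4}$$

We will also use that $M|k|/N\le1/8$ whenever $|k|\le D/2$.

**Theorem 2 (Hardness at $(1,2,2)$)** *If (QC) has a solution, then $h(x)\le1/(4R)$ for some integer $x\in\mathcal X$. Otherwise, $h(x)\ge1/4$ for every real $x\in\mathcal X$. Consequently, the decision problem is NP-hard whenever $n_1\ge1$, $n_2\ge2$ and $n_3\ge2$, with either a continuous or an integer first stage.*

*Proof* Let $v^2=a+bk$ be a solution of (QC), and take $x=Nv-k\in\mathcal X$. Choose $r=k+Mk/N-1/2$. Then $-1/2\le r\le c^2+1$, so $\alpha=(Mv-r)/N$ lies in $[0,1]$. By (4), $\varphi_1=0$ and

$$|\varphi_2|\le\frac{c(c^2+1)}{M}=\frac1{4R}.$$

Conversely, suppose that $h(x)<1/4$ for a real $x\in\mathcal X$. By (3), some $\bar y\in\operatorname{conv}\mathcal Y(x)$ has $|\bar\varphi_1|,|\bar\varphi_2|<1/4$, where bars denote values at $(x,\bar y)$. Put $\alpha=\bar y_1-v\in[0,1]$.

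*Step 1: $e$ is small.* Since $x\le Nc$, the bound on $\bar\varphi_1$ gives $\bar\sigma=k+N\alpha\le B$. Hence $k\le B$ and $\rho<1$. Also $\alpha<1$, because $k+N\ge N-D/2>B$. So a point of the first type exists, and $e\le\rho$. The bound on $\bar\varphi_2$ gives

$$e\le\bar z\le\frac MN\left(bB+a+\frac14\right)\le\frac{bM(B+1)}{N}\le\frac18 .$$

*Step 2: both types occur.* If $\alpha=0$, then

$$\bar\varphi_1=k-Mv+\frac{Mk}{N}-\frac12\ \in\ \mathbb Z-\frac12+\left(e+\frac{Mk}{N}\right).$$

The last bracket has absolute value at most $1/4$, which contradicts $|\bar\varphi_1|<1/4$. Thus a point of the second type exists, and Lemma 1 gives $e=0$ or $e=\rho$.

*Step 3: $x$ is an integer.* By Lemma 1, every point of $\mathcal Y(x)$ satisfies $z\ge bM(y_1-v)$, and hence $\varphi_2\ge-bk-a$. It follows that $bk>-a-1/4>-b$. So $k>-1$, and $\rho>1/2-1/D>1/8\ge e$. Therefore $e=0$, the number $k$ is an integer in $[0,B]$, and (4) applies.

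*Step 4: the congruence holds.* The first equation in (4) gives $r>-3/4$. The second then gives

$$bk<c^2-1+\tfrac14+\tfrac34=c^2 .$$

Returning to the first equation, we obtain $|r|\le c^2+1$. Thus

$$|v^2-bk-a|<\frac14+\frac1{4R}<1 .$$

The left-hand side is an integer, so $v$ solves (QC).

For NP-hardness, take $R=2$ and $\gamma=1/8$. Larger dimensions are obtained by adding variables fixed to zero. □

**Remark 1** For these instances, each node relaxation of Detienne et al (2021) with rational bounds is a linear program of polynomial size, by Fact 4. The difficulty thus lies in the search over the single first-stage variable. Since $R$ is arbitrary, approximating the optimal value within any constant factor is NP-hard as well.

### 3.2 Costs that are convex in the decisions

The cases $n_2=1$ and $n_3=1$ of Theorem 1 both need $f$ to be affine in the decisions.

**Proposition 2 (Hardness at $(1,1,1)$)** *The decision problem is NP-hard with one bounded integer variable in each stage, linear constraints, complete recourse, an interval $\Xi$, and $f=\xi s(x,y)+\varphi(x,y)$, where $s$ is affine and $\varphi$ is convex and piecewise quadratic.*

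*Proof* In (QC) we may assume $c<b$. Replace $(a,b,c)$ by $(144a,144b,12c)$. The integer roots of the new congruence are twelve times those of the old one, so the answer is unchanged. Now $b$ is even, $c+1/2\le b/6$, and $c+1$ is not a root. Define

$$s=x-by+\frac{b+1}2,\qquad \mu=\max\{|s|,\,b/3\},$$

$$\varphi=\left(\mu-\frac b4\right)^2-\frac{b^2}{16}+\frac12\left|\left(\mu-\frac b2\right)^2-x-a-\frac14\right| .$$

Take $\mathcal X=\mathbb Z\cap[-a,c^2+c-a]$, $\mathcal Y(x)=\{y\in\mathbb Z:|s|\le2b/3\}$ and $\Xi=[-b^2,b^2]$.

The two functions $(\mu-b/4)^2\pm\frac12(\mu-b/2)^2$ are convex and nondecreasing for $\mu\ge b/3$, and $\mu$ is convex in $(x,y)$. Writing the absolute value as a maximum therefore shows that $\varphi$ is convex.

The set $\mathcal Y(x)$ always has one or two elements. For integer $x$ we have $|s|\ge1/2$. So if there is one element, $h(x)\ge b^2/2-b^2/16>0$.

If $\mathcal Y(x)=\{k,k+1\}$, put $v=x-bk$ and $u=v+1/2$. The two values of $s$ are $u\pm b/2$, and $|u|\le b/6$. Hence $\mu=b/2\pm u$, and at both points

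$$f=(\xi+u)s+\tfrac12|v^2-bk-a| .$$

The two values of $s$ have opposite signs, so $\xi=-u$ is a worst case and $h(x)=\frac12|v^2-bk-a|$.

If $h(x)\le0$, then $v^2=a+bk$ and $x=v^2+v-a$. The upper bound on $x$ gives $-c-1\le v\le c$. Since neither $0$ nor $c+1$ is a root, $|v|$ solves (QC). Conversely, a solution $v^2=a+bk$ gives $x=v+bk\in\mathcal X$ with $\mathcal Y(x)=\{k,k+1\}$ and $h(x)=0$. □

## 4 A polynomial algorithm for one uncertain parameter

We reduce the case $n_3=1$ to the following problem. The input is a rational polytope $P\subset\mathbb R^n$, a mixed lattice $\Lambda$, a rational compact interval $\Theta$, and rational polynomials $g_1(\xi,p)$, $g_2(\xi,p)$ that are affine in $p$. The question is whether

$$\exists\,\xi\in\Theta,\ \exists\,p\in P\cap\Lambda:\qquad g_1(\xi,p)\le0,\quad g_2(\xi,p)\le0.\tag{W}$$

For each $\xi$ the two inequalities define a wedge, and the union of these wedges is in general nonconvex. We show that, away from the boundary of $P$, this union is covered by few sets that are each close to a parallelepiped. The flatness theorem then applies to each of them.

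### 4.1 Geometry of a moving wedge

Let $n\ge1$, $C=[-1,1]^n$, $C^+=[-3n,3n]^n$, and

$$V_\xi=\{p\in C^+:g_1(\xi,p)\le0,\ g_2(\xi,p)\le0\}.$$

**Lemma 2 (Moving wedge)** *For fixed $n$, one can compute in polynomial time a list of compact intervals $I\subseteq\Theta$ such that the compact definable sets $A_I=\bigcup_{\xi\in I}V_\xi$ have the following properties:*

1. *If $\xi\in\Theta$ and $V_\xi$ meets $C$, then $\xi$ belongs to one of the intervals.*
2. *Each $A_I$ contains a possibly degenerate parallelepiped $\Pi$ and is contained in a translate of $576n^2\,\Pi$.*

*Proof* Let $\pi_j$ be the projection that deletes coordinate $j$. For signs $s=(s_i)_{i\ne j}$, consider the unit cube

$$Q_{j,s}=\{q:1\le s_iq_i\le2\ \text{ for all } i\ne j\}\subset\mathbb R^{n-1}.$$

Let $E_{j,s}$ be the set of $\xi\in\Theta$ for which $V_\xi$ contains the graph $\{p:\pi_jp\in Q_{j,s},\ p_j=\ell(\pi_jp)\}$ of some affine function $\ell$. The admissible pairs $(\xi,\ell)$ form a compact definable set, so $E_{j,s}$ is compact and definable. Our list consists of the connected components of these $n2^{n-1}$ sets, computed by Fact 1.

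*Property 1.* Let $p\in V_\xi\cap C$, and let $a^1,a^2$ be the gradients of $g_1(\xi,\cdot)$ and $g_2(\xi,\cdot)$. Choose $j$ maximizing $|a^1_j|$. For $i\ne j$, define $d^i=\mathbf e_i-(a^1_i/a^1_j)\mathbf e_j$, or $d^i=\mathbf e_i$ if $a^1=0$, where $\mathbf e_i$ is the $i$-th unit vector. Each $d^i$ is orthogonal to $a^1$. Choose the sign $s_i$ so that $s_i(a^2)^Td^i\le0$.

For $q\in Q_{j,s}$ we have $0\le s_i(q_i-p_i)\le3$. Hence the point $p+\sum_{i\ne j}(q_i-p_i)d^i$ satisfies both inequalities. It projects onto $q$ and depends affinely on $q$. Its $j$-th coordinate has absolute value at most $1+3(n-1)\le3n$. Thus $\xi\in E_{j,s}$.

*Property 2.* Let $I$ be a component of $E_{j,s}$, and write $\pi$, $Q$, $A$ for $\pi_j$, $Q_{j,s}$, $A_I$. Every $V_\xi$ with $\xi\in I$ has a point above each $q\in Q$.

We first show that the fibre of $A$ above each $q\in Q$ is an interval. The set $\{(\xi,p):\xi\in I,\ p\in V_\xi,\ \pi p=q\}$ is compact and projects onto $I$ with nonempty convex fibres. A partition of it into two nonempty compact sets would induce such a partition of $I$. It is therefore connected, and so is its image under $(\xi,p)\mapsto p_j$.

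Fix an affine function $\ell$ whose graph over $Q$ lies in $A$, and call $t(p)=p_j-\ell(\pi p)$ the *height* of $p$. Let $H=\max_A|t|$, attained at $p^1\in V_{\xi_1}$ with $\xi_1\in I$. Put $\eta=1/(96n)$.

Choose $p^0\in V_{\xi_1}$ above the centre of $Q$, and let $p^2=(1-8\eta)p^0+8\eta p^1\in V_{\xi_1}$. Each coordinate of $p^2-p^0$ is at most $8\eta\cdot6n=1/2$ in absolute value, so $\pi p^2\in Q$. Moreover,

$$|t(p^2)|+|t(p^0)|\ge|t(p^2)-(1-8\eta)t(p^0)|=8\eta H .$$

Hence some $p^*\in\{p^0,p^2\}$ has $|t(p^*)|\ge4\eta H$. Replacing $t$ by $-t$ if necessary, assume that $t(p^*)\ge4\eta H$.

Consider the cube $Q'=(1-\eta)\pi p^*+\eta Q\subseteq Q$. Given $q'=(1-\eta)\pi p^*+\eta q$ with $q\in Q$, choose $p\in V_{\xi_1}$ above $q$. The point $(1-\eta)p^*+\eta p$ lies in $V_{\xi_1}$, projects onto $q'$, and has height at least

$$(1-\eta)\,4\eta H-\eta H\ge\eta H .$$

The fibre of $A$ above $q'$ is an interval and also contains a point of height zero. Therefore $A$ contains

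$$\Pi=\{p:\pi p\in Q',\ 0\le t(p)\le\eta H\}.$$

In the affine coordinates $(\pi p,t(p))$, the set $\Pi$ is a box with sides $\eta,\dots,\eta,\eta H$. In the same coordinates, $A$ lies in a box with sides $6n,\dots,6n,2H$. Since $6n/\eta=576n^2$, the claim follows. □

### 4.2 Covering the polytope

Lemma 2 needs room around the cube $C$, which the next lemma provides. The subdivision by slacks goes back to Cook et al (1992), and parallelepiped covers are used in Ari and Hildebrand (2026a). We include a proof of the form we need.

**Lemma 3 (Cover)** *Let $P=\{p:s_i(p)\ge0,\ i=1,\dots,m\}$ be a rational polytope with nonconstant affine slacks $s_i$, and let $\delta>0$ be rational. For fixed $n$, one can compute in polynomial time rational affine bijections $L$ with $L(C^+)\subseteq P$, such that the sets $L(C)$ cover all points whose slacks all exceed $\delta$.*

*Proof* Let $\theta=1/(3n^2)$. Form the arrangement of the hyperplanes $s_i=\delta(1+\theta)^l$, for $l=0,1,\dots$, until the right-hand side exceeds $\max_Ps_i$. It has polynomially many cells. The closed full-dimensional cells on which all slacks are at least $\delta$ cover the required points. On such a cell $G$, each $s_i$ varies by at most $\theta\min_Gs_i$.

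Choose vertices $v^0,\dots,v^n$ of $G$ that span a simplex of maximum volume, and set $L(\mu)=v^0+\sum_l\mu_l(v^l-v^0)$. Cramer's rule gives $G\subseteq L(C)$. For $\mu\in C^+$,

$$s_i(L(\mu))\ge s_i(v^0)-3n^2\theta\min_Gs_i\ge0 .\qquad\square$$

### 4.3 Enumerative algorithm

**Theorem 3 (Two parametric inequalities)** *For fixed $n$, problem (W) is solvable in polynomial time. With three inequalities in place of two, it is NP-hard already for $n=2$.*

*Proof* We use induction on $n$. If there are no integer coordinates, Fact 1 decides (W). Otherwise, remove the constant inequalities from the description of $P$, answering no if one is violated. By Fact 5, restricting $p$ to a rational hyperplane either leaves no point of $\Lambda$ or gives an instance of (W) in dimension $n-1$.

*Boundary solutions.* We first solve the restrictions to the hyperplanes $s_i=0$. If none has a solution, every solution has positive slacks.

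In that case, fix the integer coordinates of a solution. They have polynomial size because $P$ is bounded. Consider the numbers $\delta'\in(0,1]$ for which these coordinates extend to a solution with all slacks at least $\delta'$. They form a nonempty definable interval, whose formula has size bounded by a polynomial in the input alone. By Fact 1, we can therefore choose in advance a rational $\delta>0$ of polynomial size such that, if a solution exists, one exists with all slacks above $\delta$.

*Interior solutions.* Apply Lemma 3 with this $\delta$. For each map $L$, apply Lemma 2 to the polynomials $g_i(\xi,L(\cdot))$. This gives polynomially many sets $A=L(A_I)$. Every point of $A\cap\Lambda$ solves (W) for some $\xi$. By Property 1, if (W) has a solution, then one of these sets meets $\Lambda$.

For each $A$, use Fact 3 to search for a split direction $u$ along which $A$ has width at most $576n^2\omega_n$.

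- If there is none, Property 2 shows that the parallelepiped $L(\Pi)\subseteq A$ has width above $\omega_n$ along every split direction. By Fact 3 it meets $\Lambda$, and we answer yes.
- Otherwise, $A\cap\Lambda$ lies on at most $576n^2\omega_n+1$ hyperplanes $u^Tp=\beta$ with $\beta\in\mathbb Z$. We solve the restriction of (W) to each of them.

We answer yes if a recursive call does. If no call and no set $A$ produces a yes, we answer no. Each call creates polynomially many instances of polynomial size, and the depth is at most $n$. The running time is therefore polynomial.

*Three inequalities.* Given an instance of (QC), take integer variables $(v,k)\in[1,c]\times[0,c^2]$, the interval $\Theta=[1,c]$, and

$$v-\xi\le0,\qquad a+bk-\xi^2\le0,\qquad(\xi-v)+(\xi^2-a-bk)\le0 .$$

The left-hand sides sum to zero. The system thus holds exactly when $\xi=v$ and $v^2=a+bk$. □

### 4.4 Problem reformulation

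We return to (2SRO), with $\Xi$ an interval and $p=(x,y)$. A solution that uses a single recourse decision is a point of $\Lambda$ in the compact convex set

$$Z=\{p\in P:f(\xi,p)\le0\ \text{ for all }\xi\in\Xi\}.$$

If there is no such point, a bounded number of scenarios certifies it.

**Lemma 4 (Witness scenarios)** *Suppose that $Z\cap\Lambda=\emptyset$. In fixed dimension, one can compute in polynomial time a bounded number of rational polytopes $P_i\subseteq P$ and rationals $\tau_i\in\Xi$, such that the $P_i$ cover $P\cap\Lambda$ and $f(\tau_i,\cdot)>0$ on $P_i$.*

*Proof* Empty polytopes are discarded throughout. If $Z=\emptyset$, the minimax theorem gives a $\tau$ with $f(\tau,\cdot)>0$ on $P$. The set of such $\tau$ is definable and relatively open in $\Xi$, so Fact 1 provides a rational one.

If $Z\ne\emptyset$, Fact 3 gives a split direction $u$ along which $Z$ has width at most $\omega_n$, where $n=n_1+n_2$. Let $\beta^-$ be the largest integer strictly below $\min_Zu^Tp$, and $\beta^+$ the smallest integer strictly above $\max_Zu^Tp$. The polytopes $P\cap\{u^Tp\le\beta^-\}$ and $P\cap\{u^Tp\ge\beta^+\}$ miss $Z$, so the first case applies to each. The remaining points of $P\cap\Lambda$ lie on at most $\omega_n+1$ hyperplanes. We treat these by Fact 5 and induction on the dimension. □

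The next proof uses the known fact that $n_3+1$ recourse decisions suffice; see Hanasusanto et al (2015) for linear costs and Kurtz (2024) for concave costs. For $n_3=1$ it is Helly's theorem for intervals.

**Theorem 4 (One uncertain parameter)** *For fixed $n_1,n_2$ and $n_3\le1$, the decision problem is solvable in polynomial time under Assumptions 1 and 2.*

*Proof* We may assume $n_3=1$. By Fact 2 we test whether $Z$ meets $\Lambda$, and answer yes if it does. Otherwise, we compute the pairs $(P_i,\tau_i)$ of Lemma 4. For all $i,j$ with $\tau_i<\tau_j$, we use Theorem 3 to decide whether the following system has a solution:

$$\begin{gathered}\xi\in[\tau_i,\tau_j],\qquad(x,y^1)\in P_i\cap\Lambda,\qquad(x,y^2)\in P_j\cap\Lambda,\\ f(\xi,x,y^1)\le0,\qquad f(\xi,x,y^2)\le0.\end{gathered}\tag{5}$$

This is an instance of (W) in dimension $n_1+2n_2$. We claim that the answer is yes exactly when one of these systems is feasible. For $y\in\mathcal Y(x)$, let

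$$J(y)=\{\xi\in\Xi:f(\xi,x,y)>0\}.$$

By concavity and continuity, $J(y)$ is an interval that is relatively open in $\Xi$.

If (5) holds, then $J(y^1)$ contains $\tau_i$ but not $\xi$, so it lies to the left of $\xi$. Likewise, $J(y^2)$ lies to the right of $\xi$. In every scenario one of the two decisions therefore has nonpositive cost, and $h(x)\le0$.

Conversely, let $h(x)\le0$. Since $f$ is affine in $y$, the intervals $J(y)$ of the finitely many vertices of $\operatorname{conv}\mathcal Y(x)$ have empty intersection. By Helly's theorem, two of them, $J(y^1)$ and $J(y^2)$, are disjoint. Choose $P_i\ni(x,y^1)$ and $P_j\ni(x,y^2)$. Then $\tau_i\in J(y^1)$ and $\tau_j\in J(y^2)$, and we may assume $\tau_i<\tau_j$. The connected set $[\tau_i,\tau_j]$ cannot be covered by two disjoint relatively open sets that both meet it. Any uncovered point $\xi$ satisfies (5). □

This completes the proof of Theorem 1. The algorithm also solves the optimization problem exactly.

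**Corollary 1 (Exact optimization)** *Under the assumptions of Theorem 4, an optimal first-stage decision of a feasible instance, with real algebraic coordinates, can be computed in polynomial time.*

*Proof* By the Helly argument above, the optimal value $\gamma^*$ is the minimum of $\max_\xi\min_{l=1,2}f(\xi,x,y^l)$ over $(x,y^1),(x,y^2)\in P\cap\Lambda$. Let $\gamma_\zeta$ be this minimum when the integer coordinates are fixed to a feasible value $\zeta$. Each $\gamma_\zeta$, and each difference of two of them, is definable by a formula of polynomial size. By Fact 1, there is a polynomially bounded $K$ such that $|\gamma_\zeta|\le2^K$ and distinct values differ by at least $2^{-K}$.

Bisection gives a rational $\gamma\in[\gamma^*,\gamma^*+2^{-K})$. At this threshold, one of the subproblems in the proof of Theorem 4 is feasible. Binary search, performed by adding bounds to its polytope, finds the integer coordinates $\zeta$ of a solution. Then $\gamma_\zeta\le\gamma$, so $\gamma_\zeta=\gamma^*$. Fact 1 provides optimal continuous coordinates. □

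## 5 Conclusion

For bounded polyhedral constraints and costs that are affine in the decisions and concave polynomials in the uncertainty, we classified problem (2SRO) in every fixed dimension. With one uncertain parameter, branching on hull relaxations can be exponential, yet an exact polynomial algorithm exists. With two parameters, no such algorithm exists unless P = NP, even for one continuous first-stage variable and two integer recourse variables. Convex piecewise quadratic costs bring hardness down to one variable of each kind.

The lower bounds use integer variables with large ranges. This is unavoidable, since with polynomially bounded ranges the certificates of Section 2.1 can be enumerated. The exponent of our algorithm depends on the dimension, and we make no claim about its practical performance.

## Appendix A Recalls on algorithms in fixed dimension

All dimensions are fixed in this appendix.

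**Fact 1 (Real algebraic computation; Renegar 1992, Basu et al 2006)** In polynomial time, one can decide whether a definable set is empty and, if it is not, find a point of it with algebraic coordinates. For a definable subset of $\mathbb R$, one can list its connected components, giving each finite endpoint by an integer polynomial and an isolating interval. One can also find a rational point in each component of positive length. Nonzero finite endpoints have absolute value between $2^{-K}$ and $2^K$, where $K$ is a fixed polynomial in the size of the formula.

**Fact 2 (Convex integer feasibility; Khachiyan and Porkolab 2000)** In polynomial time, one can decide whether a convex definable set contains an integer point, and find one if so. By projection onto the integer coordinates, the same holds for a mixed lattice.

**Fact 3 (Flatness; Khinchine 1948)** There is an integer $\omega_n$ such that every nonempty compact convex set in $\mathbb R^n$ that misses $\Lambda$ has width at most $\omega_n$ along some split direction. This follows by applying the usual theorem to a small neighbourhood of the projection onto the integer coordinates.

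Moreover, let $A$ be any nonempty compact definable set, convex or not, and let $\Omega$ be rational. In polynomial time one can find a split direction along which $A$ has width at most $\Omega$, or decide that none exists. Indeed, the vectors $u\in\mathbb R^k\times\{0\}$ with $u^T(p-p')\le\Omega$ for all $p,p'\in A$ form a symmetric convex definable set. Apply Fact 2 to its intersection with $\{u_i\ge1\}$, for each $i\le k$.

**Fact 4 (Mixed-integer hull; Hartmann 1989, Cook et al 1992)** The vertices and a linear description of the integer hull of a rational polytope can be computed in polynomial time.

The same holds for $\operatorname{conv}(P\cap\Lambda)$. Write $P$ with integer data, and let $\Delta$ be the product of the absolute values of the polynomially many nonzero minors of its matrix. By Cramer's rule, the continuous coordinates of every vertex of $\operatorname{conv}(P\cap\Lambda)$ are multiples of $1/\Delta$. Scaling them by $\Delta$ reduces the problem to the integer case.

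**Fact 5 (Restriction to a hyperplane)** The intersection of a mixed lattice in $\mathbb R^n$ with a rational hyperplane is either empty or the image of a mixed lattice in $\mathbb R^{n-1}$ under an injective rational affine map, computable in polynomial time. If the equation involves a continuous variable, eliminate that variable. Otherwise, use the Hermite normal form (Schrijver 1986).

## References

Ari C, Hildebrand R (2026a) Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889.

Ari C, Hildebrand R (2026b) Hidden convexity via symmetric displacement covers: Mixed-integer quadratic programming and integer cubic programming in fixed dimension. Preprint.

Arslan AN, Detienne B (2021) Decomposition-based approaches for a class of two-stage robust binary optimization problems. INFORMS Journal on Computing; hal-02190059.

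Basu S, Pollack R, Roy MF (2006) Algorithms in Real Algebraic Geometry, 2nd edn. Springer.

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. Mathematical Programming 99(2):351–376.

Cook W, Hartmann M, Kannan R, McDiarmid C (1992) On integer points in polyhedra. Combinatorica 12:27–37.

De Loera JA, Hemmecke R, Köppe M, Weismantel R (2006) Integer polynomial optimization in fixed dimension. Mathematics of Operations Research 31(1):147–153.

Detienne B, Lefebvre H, Malaguti E, Monaci M (2021) Adaptive robust optimization with objective uncertainty. Preprint hal-03371438, later revised as "Adjustable robust optimization with objective uncertainty".

Eisenbrand F, Shmonin G (2008) Parametric integer programming in fixed dimension. Mathematics of Operations Research 33(4):839–850.

Goerigk M, Lendl S, Wulf L (2022) On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

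Hanasusanto GA, Kuhn D, Wiesemann W (2015) K-adaptability in two-stage robust binary programming. Operations Research 63(4):877–891.

Hartmann M (1989) Cutting planes and the complexity of the integer hull. PhD thesis, Cornell University.

Kannan R (1990) Test sets for integer programs, ∀∃ sentences. In: Polyhedral Combinatorics, DIMACS Series 1, pp 39–47.

Khachiyan L, Porkolab L (2000) Integer optimization on convex semialgebraic sets. Discrete & Computational Geometry 23:207–224.

Khinchine A (1948) A quantitative formulation of Kronecker's theory of approximation (in Russian). Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 12:113–122.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Lenstra HW (1983) Integer programming with a fixed number of variables. Mathematics of Operations Research 8(4):538–548.

Manders KL, Adleman L (1978) NP-complete decision problems for binary quadratics. Journal of Computer and System Sciences 16(2):168–184.

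Nguyen D, Pak I (2020) The computational complexity of integer programming with alternations. Mathematics of Operations Research 45(1):191–204.

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. Journal of Symbolic Computation 13(3):255–352.

Schrijver A (1986) Theory of Linear and Integer Programming. Wiley.

Wei L (2026) Integer quadratic programming in fixed dimension is polynomial-time solvable. Preprint.
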